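# Sharp distribution-free conditions for improving on the MLE of a bounded location parameter

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the estimation of $\theta\in[-m,m]$ under squared error loss from $X=\theta+Z$, where $Z$ has an arbitrary symmetric unimodal density. We determine what the single number $p=P(|Z|\le m)$ implies about the maximum likelihood estimator (mle). **(i)** The boundary uniform Bayes estimator dominates the mle whenever $p\le 8/17$, and this constant is best possible. **(ii)** For each $p_0<1/\log 4$, one explicit estimator dominates the mle simultaneously for all densities with $p\le p_0$, whereas at $p=1/\log 4$ the mle can be admissible. **(iii)** We identify all symmetric unimodal models in which the mle is admissible.

*AMS subject classifications:* 62C15, 62F10, 62F15, 62F30

*Keywords and phrases:* Admissibility, Bayes estimator, dominance, restricted parameter space, robustness, unimodal distributions.

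## 1. Introduction

Suppose that $X=\theta+Z$ is observed, that $Z$ has a symmetric unimodal density $f$, and that $\theta\in[-m,m]$ is to be estimated under squared error loss. Two natural procedures are the mle and the Bayes estimator for the uniform prior on $\{-m,m\}$:

$$
\hat\theta_{\rm mle}(x)=\operatorname{sgn}(x)(|x|\wedge m),\qquad
\hat\theta_{\rm BU}(x)=m\,\frac{f(x-m)-f(x+m)}{f(x-m)+f(x+m)}.
$$

When the likelihood has several maximizers, $\hat\theta_{\rm mle}$ always denotes this one.

For the normal model with variance $\sigma^2$, Casella and Strawderman (1981) proved that $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ if $m\le\sigma$. Multivariate normal and Student versions are due to Marchand and Perron (2001, 2005). Marchand and Perron (2009) treated general symmetric models through convexity conditions on $-\log f$ and its derivative, and obtained simultaneous dominance over a class of scale mixtures of normals. Marchand, Ouassou, Payandeh and Perron (2008) gave sufficient conditions for other priors, with applications to Student densities and to logconvex and logconcave classes.

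These conditions depend on the shape of $f$. It is natural to ask whether the shape matters at all, or whether dominance can be guaranteed from the value of

$$p=P(|Z|\le m)$$

alone, and with what best constant. The cutoffs of Marchand and Perron (2009) for the Cauchy, Laplace and normal models correspond to $p=0.5$, $0.632$ and $0.683$. One might therefore guess that $p\le1/2$ always suffices.

In Section 2 we show that a universal constant exists, and that it is exactly $8/17\approx0.471$. The usual comparison of conditional risks given $|X|$ (Moors, 1981; Marchand and Perron, 2009) cannot give such a result, since it can fail for arbitrarily small $p$. Illustrations are given in Section 3. In Section 4 the competing estimator is left free, and the sharp constant becomes $1/\log4\approx0.721$. It is the same whether or not $f$ is known.

Section 5 characterizes the models in which $\hat\theta_{\rm mle}$ is admissible. Estimators that take boundary values are inadmissible under broad conditions (Moors, 1981; Charras and van Eeden, 1991), and we find all the exceptions for $\hat\theta_{\rm mle}$. The situation differs under absolute value loss, for which Kucerovsky, Marchand, Payandeh Najafabadi and Strawderman (2009) established admissibility in logconcave models.

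## 2. General theory

Let $\mathcal U$ be the class of even densities that are nonincreasing on $(0,\infty)$, taken to be right-continuous there. No smoothness, boundedness or moment condition is imposed. We write $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. By scaling and symmetry, the lemmas and proofs of Sections 2 and 4 take

$$m=1,\qquad 0\le\theta\le1,\qquad u=1-\theta.$$

Our first tool is Khintchine's representation of $f$ as a mixture of uniform densities (see Dharmadhikari and Joag-Dev, 1988).

**Lemma 1.** *For $f\in\mathcal U$, let $\nu$ be the measure on $(0,\infty)$ with $\nu((z,\infty))=f(z)$. If $w$ is bounded and measurable and $W(s)=\int_0^sw$, then $\int_0^\infty wf=\int W\,d\nu$.*

**Proof.** Apply Fubini's theorem. ∎

The risk difference

$$\Delta(\theta)=R(\theta,\hat\theta_{\rm mle})-R(\theta,\hat\theta_{\rm BU})$$

is not linear in $f$, because $\hat\theta_{\rm BU}$ depends on $f$. We will bound it below by expressions to which Lemma 1 applies. The condition $p\le8/17$ is equivalent to

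$$8\int_1^\infty f\ \ge\ 9\int_0^1f, \tag{1}$$

which we assume in Lemmas 2–4. Since $\int_1^2f\le\int_0^1f$, it implies $\int_2^\infty f>0$.

For $x>0$, set

$$f_1=f(x-1),\quad f_2=f(x-\theta),\quad f_3=f(x+\theta),\quad f_4=f(x+1),\quad B=\frac{f_1-f_4}{f_1+f_4}.$$

Unimodality gives $f_2\ge f_3\ge f_4$ and $f_1\ge f_4$. Also, $f_1\le f_2$ for $x<1-u/2$, and $f_1\ge f_2$ for $x>1-u/2$. Where $f_1=0$, all four values vanish, and such points are ignored. The function $B=\hat\theta_{\rm BU}$ takes values in $[0,1]$ and is nondecreasing on $(0,1)$.

Write $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$ for the contributions of $|X|<1$ and $|X|>1$.

**Lemma 2.** *(a) We have*

$$
\Delta_{\rm in}=\int_{-1-\theta}^{u}(z^2-\theta^2)f(z)\,dz-\int_0^1\big[(1-2\theta)B(f_2-f_3)+B(1+B)(f_3-f_4)+B(1-B)(f_1-f_2)\big]dx.
$$

*(b) We have $\Delta_{\rm out}=\int_1^\infty H\,dx$, where, with $t=f_4/(f_1+f_4)\in[0,1/2]$,*

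$$H\ \ge\ 4f_4\,[\,t+(t\wedge u)(1-2t)\,]\ \ge\ \frac{4f_4^2}{f_1+f_4}.$$

**Proof.** (a) The contribution of $|X|<1$ to the risk is $\int_{-1-\theta}^uz^2f$ for $\hat\theta_{\rm mle}$, and $\int_0^1[(\theta^2+B^2)(f_2+f_3)-2\theta B(f_2-f_3)]dx$ for $\hat\theta_{\rm BU}$. Now use $\int_0^1(f_2+f_3)dx=\int_{-1-\theta}^uf$ and the identity

$$B^2(f_2+f_3)=B(f_2-f_3)+B(1+B)(f_3-f_4)+B(1-B)(f_1-f_2),$$

which follows from $(1-B)f_1=(1+B)f_4$.

(b) Since $B=1-2t$, combining the points $x$ and $-x$ gives

$$H=4t\,[(u-t)f_2+(2-u-t)f_3].$$

If $t\le u$, use $f_2,f_3\ge f_4$ to get $H\ge8t(1-t)f_4$. If $t>u$, use $f_2\le f_1$ and $f_3\ge f_4$ to get $H\ge4f_4[t+u(1-2t)]$. ∎

We need different bounds in the centre of the parameter space and near its boundary.

**Lemma 3.** *(a) For $\theta\le4/5$, let $\eta=\min(2\theta-\theta^2,\ 3/4-\theta^2)\ge0$. Then*

$$\Delta_{\rm in}\ge\int_{-1-\theta}^uz^2f(z)\,dz-\int_0^1\big[(1-\eta)(f_2-f_3)+2\theta^2f_3+2(f_3-f_4)\big]dx, \tag{2}$$

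$$\Delta_{\rm out}\ge2\int_0^1f-\frac29\int_{1/4}^1f-2\int_1^{9/4}f. \tag{3}$$

*(b) For $\theta\ge4/5$, let*

$$\gamma=1-\frac{f(1+\theta)}{f(1)},\qquad k=\frac{1-2u}{3}-\frac{\gamma}{25},\qquad q=8k-4k^2,$$

*so that $0\le\gamma\le1$ and $4/25\le k\le1/3$. Then*

$$\Delta_{\rm in}\ge\int_{-1-\theta}^u(z^2-\theta^2)f(z)\,dz-2\int_\theta^1f+2\int_{2-u}^{2-u/2}f+\frac{3\gamma}{10}\int_\theta^1(f_2-f_3)\,dx, \tag{4}$$

$$\Delta_{\rm out}\ge9k(1-k)\int_0^1f-4k^2\int_u^1f-q\int_1^{2+u}f. \tag{5}$$

**Proof.** See Appendix.

**Lemma 4.** *For $\theta\le4/5$, the right-hand sides of (2) and (3) have a nonnegative sum. For $\theta\ge4/5$, the same holds for (4) and (5).*

**Proof.** See Appendix.

**Theorem 1.** *(a) If $f\in\mathcal U$ and $p\le8/17$, then $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$.*

*(b) For each $p_0>8/17$, there is an $f\in\mathcal U$ with $p<p_0$ for which $\hat\theta_{\rm BU}$ has larger risk than $\hat\theta_{\rm mle}$ at some $\theta$. This density can be taken smooth, positive, and strictly decreasing on $(0,\infty)$.*

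**Proof.** (a) Lemmas 3 and 4 give $\Delta\ge0$. For strictness, a direct calculation at $\theta=1$ gives

$$\Delta(1)=\int_0^\infty((x\wedge1)-B)^2(f_1+f_4)\,dx\ \ge\int_1^\infty\frac{4f_4^2}{f_1+f_4}\,dx>0,$$

because $\int_2^\infty f>0$.

(b) Let $g(z)=2^{-j}$ for $2j\le|z|<2j+2$, $j=0,1,\ldots$, so that $\int g=8$. For $\omega>0$ and $0<\epsilon<1$, set

$$f(z)=\frac1{8+\omega}\Big\{g(z)+\frac{\omega}{2\epsilon}I_{[|z|<\epsilon]}\Big\}.$$

Then $p=(2+\omega)/(8+\omega)$, which increases in $\omega$ and equals $8/17$ at $\omega=10/3$. Moreover, $B=0$ on $(0,1-\epsilon)$ and $B=1/3$ on $(1+\epsilon,\infty)$. For fixed $\theta\in[0,1)$, as $\epsilon\to0$,

$$(8+\omega)\Delta_{\rm in}\to\int_{-1}^1[(x-\theta)^2-\theta^2]\,dx-\omega\theta^2=\tfrac23-\omega\theta^2,$$

$$(8+\omega)\Delta_{\rm out}\to\tfrac23\big[(\tfrac43-2\theta)(3+\theta)+(\tfrac43+2\theta)(3-\theta)\big]=\tfrac{16}3-\tfrac83\theta^2.$$

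The sum of the limits is $6-(\omega+\frac83)\theta^2$. Choose $\omega>10/3$ with $p<p_0$, then $\theta$ close to $1$, and then $\epsilon$ small. This gives $\Delta(\theta)<0$.

Finally, convolve $f$ with a centred normal density. The result is smooth and positive. It is strictly decreasing on $(0,\infty)$, since this is true for each uniform component of $f$. As the normal variance tends to $0$, these densities converge to $f>0$ almost everywhere and in $L^1$. Hence the corresponding values of $p$ and $\Delta(\theta)$ converge, and both strict inequalities persist. ∎

**Remark 1.** If $f$ has a jump at $m$, then $\hat\theta_{\rm BU}(0+)>0$. At $\theta=0$, the conditional risk of $\hat\theta_{\rm BU}$ given $|X|=r$ then exceeds that of $\hat\theta_{\rm mle}$ for small $r$. This can occur with $p$ arbitrarily small, which is why the proof must balance gains and losses across different values of $|X|$.

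## 3. Dominance examples

**Example 1.** *(Bounded densities)* Since $p\le2mf(0+)$, the estimator $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for every $f\in\mathcal U$ with $mf(0+)\le4/17$.

**Example 2.** *(Scale mixtures of normals)* Let $Z\mid V\sim N(0,V^{-1})$. Corollary 3 of Marchand and Perron (2009) gives dominance when $mV^{1/2}\le1/2$ with probability one. By Jensen's inequality,

$$p=E[2\Phi(mV^{1/2})-1]\le2\Phi(mE[V^{1/2}])-1,$$

and $2\Phi(5/8)-1\approx0.468<8/17$. Theorem 1 thus replaces their bound on $V$ by the weaker condition

$$mE[V^{1/2}]\le5/8.$$

For individual models such as the normal and the Cauchy, the known cutoffs remain larger than the universal one.

**Example 3.** *(Contaminated normals)* Restricting Theorem 1 to scale mixtures of normals could improve its constant only slightly. Take $m=1$ and $Z\sim\alpha N(0,\tau^2)+(1-\alpha)N(0,\tau^{-2})$, with $0<\alpha<1$. As $\tau\to0$, we have $p\to\alpha$, and $\hat\theta_{\rm BU}(X)\to0$ in probability for $|\theta|<1$. Hence $\Delta(\theta)\to(1-\alpha)(1+\theta^2)-\theta^2$, which is negative for $\theta$ near $1$ if $\alpha>1/2$. The best constant for this class therefore lies in $[8/17,1/2]$.

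## 4. Simultaneous dominance

The estimator $\hat\theta_{\rm BU}$ requires knowledge of $f$. We now give an estimator that requires only an upper bound on $p$. For $0<\epsilon\le1$, define

$$\delta_\epsilon(x)=\hat\theta_{\rm mle}(x)-\epsilon\,\frac{m^2\operatorname{sgn}(x)}{m+|\hat\theta_{\rm mle}(x)|}.$$

**Theorem 2.** *(a) For every $f\in\mathcal U$ and $|\theta|\le m$,*

$$R(\theta,\hat\theta_{\rm mle})-R(\theta,\delta_\epsilon)>m^2\epsilon\,(1-p\log4-\epsilon).$$

*In particular, if $p_0<1/\log4$ and $0<\epsilon\le1-p_0\log4$, then $\delta_\epsilon$ dominates $\hat\theta_{\rm mle}$ simultaneously for all $f\in\mathcal U$ with $p\le p_0$.*

*(b) There is an $f\in\mathcal U$ with $p=1/\log4$ for which $\hat\theta_{\rm mle}$ is admissible.*

**Proof.** Part (b) is shown in Example 6 below. For (a), let $\psi(x)=\operatorname{sgn}(x)/(1+(|x|\wedge1))$ and $\kappa=\log4-1$. The risk difference equals $2\epsilon\Gamma-\epsilon^2E_\theta[\psi^2(X)]$, where

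$$\Gamma=E_\theta[\psi(X)(\hat\theta_{\rm mle}(X)-\theta)]=\int_0^\infty(w_++w_-)f,$$

and $w_\pm(z)=\psi(\theta\pm z)(\hat\theta_{\rm mle}(\theta\pm z)-\theta)$. We have $w_+\ge0$, with $w_+(z)=u/2$ for $z>u$, and

$$
w_-(z)=\begin{cases}-z/(1+\theta-z),&0<z<\theta,\\ z/(z+u),&\theta<z<1+\theta,\\ (1+\theta)/2,&z>1+\theta.\end{cases}
$$

Let $W(s)=\int_0^s(w_++w_-)$. For $0\le v\le\theta$,

$$\int_0^v\frac{z\,dz}{1+\theta-z}\le\int_0^v\frac{z\,dz}{1+v-z}=(1+v)\log(1+v)-v\le\kappa v,$$

the last step by convexity on $[0,1]$. Hence $W(s)\ge-\kappa s$ for $s\le1$. Counting also the contribution of $w_+$ on $(u,1)$ gives $W(1)\ge-\kappa+u\theta/2$.

On $(1,1+\theta)$ we have $w_++w_-=1+u/2-u/(z+u)\ge1-u/2$, and beyond $1+\theta$ we have $w_++w_-=1$. It follows that

$$W(s)\ge(s-1)_+-\kappa(s\wedge1)\qquad\text{for all }s>0.$$

By Lemma 1,

$$\Gamma\ge\int_1^\infty f-\kappa\int_0^1f=\frac{1-p\log4}{2}.$$

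The result follows because $E_\theta[\psi^2(X)]<1$. ∎

**Remark 2.** Near the origin, $\delta_\epsilon(x)$ and $x$ have opposite signs. Replacing $\delta_\epsilon$ by $0$ there can only lower the risk, since $f_2\ge f_3$.

**Example 4.** Corollary 5 of Marchand and Perron (2009) shows that a normal-model $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ simultaneously for the scale mixtures with $m^2E[V^{3/2}]\le E[V^{1/2}]$. For these mixtures, the covariance inequality gives $-f'(z)/f(z)\le z/m^2$ for $z>0$. Thus $|Z|$ exceeds $|N(0,m^2)|$ in likelihood ratio order, and $p\le2\Phi(1)-1<0.683$. By Theorem 2, the single estimator $\delta_{1/20}$ dominates $\hat\theta_{\rm mle}$ on this class, and also for every other symmetric unimodal density with $p\le0.683$.

## 5. Distributions for which the mle is admissible

Let $a=\sup\{z:f(z)>0\}\in(0,\infty]$.

**Theorem 3.** *For $f\in\mathcal U$, the estimator $\hat\theta_{\rm mle}$ is admissible if and only if $2m/a$ is a positive integer and*

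$$zf(z)=(a-z)f(a-z)\qquad\text{for almost all }z\in(0,a). \tag{6}$$

*In that case it is the Bayes estimator for the uniform prior on $\{-m,-m+a,\ldots,m\}$.*

**Proof.** Translate the parameter space to $[0,L]$, with $L=2m$. Put $g(z)=zf(z)$ and $g(0)=0$. The function $g$ is odd, positive on $(0,a)$, and has right limits everywhere. It is bounded and continuous at $0$, because $|g(z)|\le\int_0^{|z|}f$.

*Sufficiency.* Use the stated prior. If $x=ja+z\in(0,L)$ with $0<z<a$, only $ja$ and $(j+1)a$ have posterior mass, and (6) says that the posterior mean is $x$. On $(-a,0)$ the posterior is concentrated at $0$, and on $(L,L+a)$ it is concentrated at $L$. Thus $\hat\theta_{\rm mle}$ is Bayes. The marginal density is positive almost everywhere on $(-a,L+a)$, and this interval carries every $P_\theta$. The Bayes estimator is therefore essentially unique, and so admissible.

*Necessity.* We first recall the standard separation argument. Estimators with values in $[0,L]$ have continuous risk functions. Consider the functions $R(\cdot,\delta)-R(\cdot,\hat\theta_{\rm mle})+v$, where $\delta$ is such an estimator and $v\ge0$ is continuous. They form a convex subset of $C[0,L]$. If $\hat\theta_{\rm mle}$ is admissible, this set misses the open cone of everywhere negative functions. The Hahn–Banach and Riesz theorems then give a prior $\pi$ for which $\hat\theta_{\rm mle}$ is Bayes. Consequently,

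$$\int g(x-\theta)\,\pi(d\theta)=0\qquad\text{for almost all }x\in(0,L). \tag{7}$$

Suppose that $b\in[0,L)$ and $\pi((b-a,b))=0$. Letting $x\downarrow b$ through points where (7) holds gives $\int g((b-\theta)+)\,\pi(d\theta)=0$. The integrand vanishes for $\theta\le b-a$, is nonpositive for $\theta\ge b$, and is negative on $(b,b+a)$. Hence $\pi((b,b+a))=0$.

This applies first to $b=0$. If $a=\infty$, it makes $\pi$ a point mass at $0$, contradicting (7). So $a<\infty$, and induction shows that $\pi$ is concentrated on the multiples of $a$. Write $\pi_j=\pi(\{ja\})$ and $n=\lceil L/a\rceil$. For $0\le j<n$, equation (7) becomes

$$\pi_jg(z)=\pi_{j+1}g(a-z)\qquad\text{for almost all }z\in(0,\,a\wedge(L-ja)).$$

Thus $\pi_j>0$ if and only if $\pi_{j+1}>0$, so $\pi_0,\ldots,\pi_n$ are all positive. This forces $na=L$. Integrating the equation for $j=0$ over $(0,a)$ gives $\pi_0=\pi_1$, and (6) follows. ∎

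**Remark 3.** For $a=2m$, condition (6) is the case of equality in inequality (7) of Marchand and Perron (2009), applied to the mle of $\theta$, and then $\hat\theta_{\rm BU}=\hat\theta_{\rm mle}$. The equation $E(\theta\mid X)=X$ for improper priors was studied by Bickel and Mallows (1988).

**Example 5.** *(Triangular densities)* The density $(a-|z|)_+/a^2$ satisfies (6). In this logconcave model the mle is unique, and it is admissible exactly when $2m$ is a multiple of $a$.

**Example 6.** *(An extremal density for Theorem 2)* Let

$$f_*(z)=\frac{1}{2m\log4}\,\min\Big\{1,\frac{(2m-|z|)_+}{|z|}\Big\}.$$

This is a density because $\int_1^2(2-z)z^{-1}dz=\log4-1$, and it has $p=1/\log4$. On $(0,2m)$, the function $zf_*(z)$ is proportional to $\min(z,2m-z)$. Thus (6) holds with $a=2m$, and $\hat\theta_{\rm mle}$ is admissible. Mixtures of $f_*$ with the triangular density on $[-2m,2m]$ give models with a unique, admissible mle and with $p$ arbitrarily close to $1/\log4$.

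## 6. Appendix

### 6.1. Proof of Lemma 3

Write $K=B(1-B)(f_1-f_2)$.

**Part (a).** On $(0,\theta)$ we have $K\le0$. On $(\theta,1)$, the reflection $x\mapsto1+\theta-x$ exchanges $f_1$ and $f_2$. For $\theta<x<(1+\theta)/2$, put $\tilde B=B(1+\theta-x)$. Since $\tilde B\ge B$,

$$\tilde B(1-\tilde B)-B(1-B)\le(\tfrac12-B)_+^2\le\tfrac14(1-B).$$

Therefore

$$\int_0^1K\,dx\le\frac14\int_\theta^{(1+\theta)/2}(1-B)(f_2-f_1)\,dx\le\frac14\int_0^1(1-B)\big[(f_2-f_3)+(f_3-f_4)\big]dx.$$

Insert this in Lemma 2(a). The coefficient of $f_2-f_3$ becomes

$$(1-2\theta)B+\tfrac14(1-B)\le\max(1-2\theta,\tfrac14)=1-\theta^2-\eta,$$

and that of $f_3-f_4$ becomes $B(1+B)+\frac14(1-B)\le2$. Using $\int_{-1-\theta}^uf=\int_0^1(f_2+f_3)dx$ gives (2).

For (3), we claim that $H\ge2f_4-\frac29f_1$. This is clear if $f_4=0$. Otherwise $f_1=f_4(1-t)/t$, and since $u\ge1/5$, it suffices by Lemma 2(b) to show

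$$4\big[t+(t\wedge\tfrac15)(1-2t)\big]+\frac2{9t}\ge\frac{20}9.$$

For $t\le1/5$, the left side is at least $\frac{32}5t+\frac2{9t}\ge2\sqrt{64/45}>\frac{20}9$. For $t\ge1/5$, it equals $\frac45+\frac{12}5t+\frac2{9t}\ge\frac45+2\sqrt{8/15}>\frac{20}9$.

Now use $H\ge0$ on $(1,5/4)$ and the claim on $(5/4,\infty)$:

$$\Delta_{\rm out}\ge2\int_{9/4}^\infty f-\frac29\int_{1/4}^\infty f=\frac{16}9\int_1^\infty f-\frac29\int_{1/4}^1f-2\int_1^{9/4}f.$$

Applying (1) gives (3).

**Part (b).** We bound the three terms in the second integral of Lemma 2(a). On $(\theta,1)$ we have $f_1\ge f(1)$ and $f_4\le f(1+\theta)$, so $B\ge\frac12(1-f_4/f_1)\ge\gamma/2$. As $2\theta-1\ge3/5$,

$$\int_0^1(1-2\theta)B(f_2-f_3)\,dx\le-\frac{3\gamma}{10}\int_\theta^1(f_2-f_3)\,dx.$$

Next,

$$\int_0^1B(1+B)(f_3-f_4)\,dx\le2\int_0^1(f_3-f_4)\,dx=2\int_\theta^1f-2\int_{2-u}^2f.$$

Finally, $K\le0$ for $x<1-u/2$, while $K\le B(1-B)(f_1-f_4)=2B^2f_4\le2f_4$ everywhere. Hence $\int_0^1K\,dx\le2\int_{2-u/2}^2f$. These three bounds give (4).

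For (5), Lemma 2(b) and the inequality $t^2\ge2kt-k^2$ give

$$H\ge4t^2(f_1+f_4)\ge qf_4-4k^2f_1.$$

Use this on $(1+u,\infty)$, and $H\ge0$ on $(1,1+u)$, to obtain

$$\Delta_{\rm out}\ge8k(1-k)\int_1^\infty f-4k^2\int_u^1f-q\int_1^{2+u}f.$$

Applying (1) gives (5). ∎

### 6.2. Proof of Lemma 4 for $\theta\le4/5$

We have $\int_0^1f_2\,dx=\int_0^\theta f+\int_0^uf$, $\ \int_0^1f_3\,dx=\int_\theta^{1+\theta}f$, and $\int_0^1f_4\,dx=\int_1^2f$. By Lemma 1, the sum of the right-hand sides of (2) and (3) is $\int(W+\eta G)\,d\nu$, where

$$G(s)=(s\wedge\theta)+(s\wedge u)-\big((s-\theta)_+\wedge1\big)\ge0$$

and $W(s)=\int_0^sw$, with

$$
w(z)=\begin{cases}
z^2+z^2I_{[z<u]}+I_{[z>u]}-2\theta^2I_{[z>\theta]}-\frac29I_{[z>1/4]},&0<z<1,\\
z^2-1-2\theta^2,&1<z<1+\theta,\\
-2,&2<z<9/4,\\
0,&\text{otherwise.}
\end{cases}
$$

We show that $W+\eta G\ge0$.

**The range $s\ge1$.** Integration gives

$$W(1+\theta)=\tfrac13\big[(1+\theta)^3+u^3\big]-2\theta^2-\tfrac16=\tfrac12.$$

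Hence $W\ge0$ on $[1+\theta,\infty)$. For $0<r<\theta$,

$$w(1+\theta-r)=2\theta-\theta^2-r(2+2\theta-r)\le1-2r.$$

So on $[1,1+\theta]$ we have $W\ge\frac12-\int_0^{1/2}(1-2r)\,dr=\frac14$.

**The range $s\le1$.** The function $Q(s)=\frac23s^3-\frac29(s-\frac14)_+$ is nonnegative, since its minimum over $s\ge1/4$ is $Q(1/3)=1/162$. As $z^2\le1$ on this range,

$$W(s)\ge Q(s)-2\theta^2(s-\theta)_+.$$

This settles $s\le\theta$. For $\theta<s\le1$, we have $G(s)=2\theta-(s-u)_+\ge\theta$.

If $\theta\le3/8$, then $\eta=2\theta-\theta^2$, and $\eta G(s)\ge\theta^2(2-\theta)\ge2\theta^2(s-\theta)$, as required.

If $3/8\le\theta\le4/5$, then $\eta\ge11/100$, so $\eta G(s)\ge33/800$. With $r=s-\theta$,

$$W(s)\ge Q(\theta)+2\theta r^2+\tfrac23r^3-\tfrac29r\ge\tfrac34r^2-\tfrac29r\ge-\tfrac4{243}>-\tfrac{33}{800}.$$

This completes the proof. ∎

### 6.3. Proof of Lemma 4 for $\theta\ge4/5$

Here $0\le u\le1/5$. By Lemma 1, the sum of the right-hand sides of (4) and (5) is $\int(W+\frac{3\gamma}{10}G)\,d\nu$, where now

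$$G(s)=(s\wedge u)-\big((s-2\theta)_+\wedge u\big)\ge0$$

and $W(s)=\int_0^sw$, with

$$
w(z)=\begin{cases}
9k(1-k)+2(z^2-\theta^2),&0<z<u,\\
9k-13k^2+z^2-\theta^2-2I_{[z>\theta]},&u<z<1,\\
z^2-\theta^2-q,&1<z<1+\theta,\\
2-q,&1+\theta<z<2-u/2,\\
-q,&2-u/2<z<2+u,\\
0,&z>2+u.
\end{cases}
$$

Put $W_\infty=W(2+u)$, $\ k_0=(1-2u)/3$ and $\lambda=\gamma/25$, so that $k=k_0-\lambda$.

**Step 1: $W+\frac{3\gamma}{10}G\ge0$ on $(0,1]$.** On this interval $G(s)=s\wedge u$. We have $9k_0(1-k_0)=2-2u-4u^2\ge2\theta^2$. The derivative of $y\mapsto9y(1-y)$ is less than $15/2$ on $[4/25,1/3]$, and $\frac{15}2\lambda=\frac{3\gamma}{10}$. Hence $w+\frac{3\gamma}{10}\ge0$ on $(0,u)$.

Next, $9k-13k^2\ge1$, by concavity and evaluation at $k=4/25$ and $k=1/3$. Thus $w\ge1-\theta^2$ on $(u,\theta)$, and $w\ge-1$ on $(\theta,1)$. The claim follows because

$$(1-\theta^2)(\theta-u)=u(1+\theta)(1-2u)\ge u.$$

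**Step 2: $W_\infty\ge\gamma/6$.** Integration gives

$$
\begin{aligned}
W_\infty&=\tfrac23-u+(1-8u)k-(9-8u)k^2\\
&=\tfrac u9(5-20u+32u^2)+\lambda\big(5-\tfrac{28}3u+\tfrac{32}3u^2\big)-(9-8u)\lambda^2.
\end{aligned}
$$

Since $u\le1/5$ and $\lambda\le1/25$, the first term is at least $u/4\ge6u\lambda$. Therefore

$$W_\infty\ge\lambda\big(5-\tfrac9{25}-\tfrac{10}3u+\tfrac{32}3u^2\big)\ge\lambda\big(5-\tfrac9{25}-\tfrac{25}{96}\big)\ge\tfrac{25}6\lambda=\tfrac\gamma6.$$

**Step 3: $W\ge W_\infty$ on $[1+\theta,\infty)$.** We first note that

$$q\ge2-\tfrac{21}5u>1. \tag{8}$$

Indeed, $q$ increases with $k$, so it is enough to consider $\lambda=1/25$. Then $q$ is concave in $u$, with value $11264/5625>2$ at $u=0$ and value $736/625>29/25$ at $u=1/5$.

On $[2-u/2,\infty)$ we have $w\le0$, so $W\ge W_\infty$ there. On $[1+\theta,2-u/2]$ the function $W$ is affine, and

$$W(1+\theta)-W_\infty=u(2q-1)\ge u\ge0.$$

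This proves the claim.

**Step 4: $W\ge W_\infty-1/6$ on $[1,1+\theta]$.** For $0\le r\le\theta$, integration and (8) give

$$
\begin{aligned}
W(1+\theta-r)-W_\infty&=u(2q-1)-(1+2\theta-q)r+\big(1+\theta-\tfrac r3\big)r^2\\
&\ge u-\big(1+\tfrac{11}5u\big)r+\tfrac32r^2\\
&\ge u-\tfrac16\big(1+\tfrac{11}5u\big)^2\\
&=-\tfrac16+\tfrac u{150}(40-121u)\ \ge\ -\tfrac16.
\end{aligned}
$$

Finally, $\nu((1,\infty))=f(1)$ and $\nu((1,1+\theta])=\gamma f(1)$. Steps 1–4 therefore yield

$$\int\Big(W+\frac{3\gamma}{10}G\Big)d\nu\ \ge\ f(1)\Big(W_\infty-\frac\gamma6\Big)\ \ge\ 0.\qquad∎$$
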